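\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{Hierarchies and the Uniqueness of Monotone Symmetric Quasi-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
On a finite set of players, very few permutation groups can replace the full symmetric group in Shapley's uniqueness theorem. We study the same question for monotone quasi-values of games with finite carriers in a countably infinite universe of players. Let $G$ be an oligomorphic permutation group without algebraicity, such as the automorphism group of the random graph. We prove that the Shapley value is the only monotone $G$-symmetric quasi-value if and only if no subgroup of finite index in $G$ preserves a hierarchy, that is, a nontrivial family of pairwise nested or disjoint coalitions.

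For these groups, the same condition is equivalent to the uniqueness of the $G$-invariant random linear order. Jahel and Tsankov had settled that question under the additional assumptions of transitivity and weak elimination of imaginaries.
\end{abstract}

\section{Introduction}
A value of cooperative games divides the profit of a group of players among its members. Shapley~\cite{Shapley} showed that only one value is linear, efficient, symmetric and gives nothing to null players. An operator with all these properties except possibly symmetry is called a \emph{quasi-value}. It is \emph{monotone} if nobody receives a negative payoff in a game where larger coalitions earn at least as much as their subcoalitions. By a theorem of Weber~\cite{Weber}, monotone quasi-values are the expected marginal contributions in a random order of the players.

Symmetry forbids a value to take any notice of the relations between players. The classical values that do take notice rely on relations of a special kind. Owen~\cite{Owen} divides the players into unions, Winter~\cite{Winter} into nested unions, and Kalai and Samet~\cite{KS} into ordered classes with weights. It is natural to ask whether a value can be based on other relations, for instance on a network of friendships.

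Kubena and Franek~\cite{KF} expressed partial symmetry by a permutation group $G$ and asked when the Shapley value is the only $G$-symmetric quasi-value. For finitely many players, they found that $G$ must be the symmetric group, the alternating group of degree at least four, or $PGL(2,5)$ on six points. Their criterion is that the stabilizer of each coalition is transitive on it. The same criterion, applied to finite coalitions, is valid in Shapley's original setting, where finitely many active players are drawn from a possibly infinite universe. We will see that in an infinite universe monotonicity changes the answer completely.

We consider groups that are \emph{oligomorphic}, so that $k$ players can be related in only finitely many ways for each $k$, and have \emph{no algebraicity}, so that each player has infinitely many substitutes with the same relations to any given finite set of other players. These include the automorphism groups of the generic graph, tournament, hypergraph, partial order and circular order, and of the leaves of the generic rooted or unrooted binary tree. Our main result (Theorem~\ref{thm:main}) classifies the groups of this kind that force the Shapley value among monotone quasi-values. Uniqueness holds unless a subgroup of finite index preserves a hierarchy of coalitions. Thus, within this class, a social structure supports a monotone alternative to the Shapley value only if it already supports a mixture of values of the Owen--Winter type. A generic friendship network supports none.

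The closest earlier results concern invariant random orders. Angel, Kechris and Lyons~\cite{AKL} proved that the uniform random order is the only invariant one on the random graph and on several other structures. Balister, Bollob\'as and Janson~\cite{BBJ} treated many hereditary classes of graphs, including those closed under duplication of vertices. Jahel and Tsankov~\cite[Theorem 1.2]{JT} proved that a closed, transitive, oligomorphic group with no algebraicity and with \emph{weak elimination of imaginaries} either preserves a linear order or has a unique invariant random order. The last hypothesis says that each open subgroup contains the pointwise stabilizer of some finite set as a subgroup of finite index. It excludes partitions and trees, for which this dichotomy can fail. Tsankov~\cite{Ts24} replaced it by primitivity in the related theorem of de Finetti type, but primitivity is not enough for orders (Example~2).

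Theorem~\ref{thm:main} goes beyond the theorem of Jahel and Tsankov in two ways. It needs neither transitivity nor any assumption on imaginaries, and it identifies the exact obstruction. It also assumes less invariance: the symmetry of a quasi-value only constrains the set of predecessors of one player at a time, and not the distribution of the whole order.

Section~2 contains the definitions. In Section~3 we state and prove the classification. Section~4 gives examples, shows that the assumption on algebraicity cannot be dropped, and translates the result to finite societies. The proofs of three auxiliary lemmas are collected in the Appendix.

\section{Definitions and notation}
\subsection{Cooperative games}
The set $\Omega$ of players is countably infinite. A \emph{game} is a function $v:2^\Omega\to\R$ with $v(\emptyset)=0$ that has a finite \emph{carrier}, i.e. a finite set $N$ such that $v(S)=v(S\cap N)$ for all $S$. Games form a vector space $\Gamma$. A basis is given by the \emph{unanimity games} $u_R$ for finite nonempty $R$, where $u_R(S)=1$ if $R\subseteq S$ and $u_R(S)=0$ otherwise. A permutation $g$ acts on games by $(g\cdot v)(S)=v(g^{-1}S)$.

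\begin{definition}
A \emph{quasi-value} is a linear map $\varphi:\Gamma\to\R^\Omega$ such that
\begin{enumerate}
\item $\varphi_a(v)=0$ whenever $v(S\cup\{a\})=v(S)$ for all $S$, and
\item $\sum_a\varphi_a(v)=v(\Omega)$.
\end{enumerate}
It is \emph{monotone} if $\varphi_a(v)\geq0$ for every player $a$ and every nondecreasing game $v$. It is \emph{$G$-symmetric}, for a group $G$ of permutations of $\Omega$, if $\varphi_{ga}(g\cdot v)=\varphi_a(v)$ for all $g\in G$, $a\in\Omega$ and $v\in\Gamma$.
\end{definition}

We call $\varphi_a(u_R)$ the \emph{share} of $a$ in $R$. The \emph{Shapley value} gives the share $1/|R|$ to each member of $R$.

\subsection{Group theory}
Let $G$ be a group of permutations of $\Omega$. We write $G_a$ for the stabilizer of a player $a$, and $G_{(F)}$ for the pointwise stabilizer of a set $F$. The group is \emph{oligomorphic} if it has finitely many orbits on $\Omega^k$ for each $k$. It has \emph{no algebraicity} if the orbit $G_{(F)}b$ is infinite whenever $F$ is finite and $b\notin F$. Both properties pass to subgroups of finite index. The group is \emph{primitive} if the only invariant equivalence relations are equality and the total relation. In that case it is transitive and each $G_a$ is a maximal subgroup. We refer to~\cite{Cameron} for background.

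A statement holds \emph{for $b'$ near $b$} if there is a finite set $F\not\ni b$ such that it holds for all $b'\in G_{(F)}b$. If $G$ has no algebraicity, then any finitely many such statements hold simultaneously for infinitely many $b'$.

\begin{definition}
A set $C\subseteq\Omega$ is \emph{nontrivial} if $|C|\geq2$ and $C\neq\Omega$. A \emph{hierarchy} is a nonempty family of nontrivial sets, any two of which are disjoint or nested. The group $G$ is \emph{hierarchical} if some subgroup of finite index in $G$ permutes the members of some hierarchy.
\end{definition}

Hierarchies arise, for instance, from the classes of a partition, the initial segments of a linear order, and the branches of a rooted tree. In particular, if $G$ is not hierarchical, then all its subgroups of finite index are primitive.

\section{Uniqueness of monotone $G$-symmetric quasi-values}
Throughout this section, $G$ is oligomorphic and has no algebraicity.

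Let $<$ be a random linear order of $\Omega$. We write $P_a=\{b:\,b<a\}$ for the \emph{past} of $a$, and $s_a(b)$ for the indicator of the event $b\in P_a$. Relations between random variables are meant almost surely. The formula
\begin{equation}\label{eq:marginal}
\varphi_a(v)=\E\,[\,v(P_a\cup\{a\})-v(P_a)\,]
\end{equation}
defines a monotone quasi-value. The \emph{uniform} random order, in which the players arrive at independent times distributed uniformly in $[0,1]$, gives the Shapley value. A random order is \emph{$G$-invariant} if its distribution is preserved by $G$. We call it \emph{weakly $G$-invariant} if $P_{ga}$ has the same distribution as $gP_a$ for each $a\in\Omega$ and $g\in G$.

\begin{lemma}\label{lem:weber}
The monotone $G$-symmetric quasi-values are exactly the operators~(\ref{eq:marginal}) given by weakly $G$-invariant random orders.
\end{lemma}
\begin{proof}
By Weber's theorem~\cite{Weber}, a monotone quasi-value has the form~(\ref{eq:marginal}) on the games with any fixed finite carrier. The distributions on linear orders of $\Omega$ form a compact space, so one distribution works for all carriers. For $a\in R$ we have $\varphi_a(u_R)=\PP(R\setminus\{a\}\subseteq P_a)$, and these numbers determine the distribution of $P_a$. Hence symmetry is equivalent to weak invariance. $\square$
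\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be an oligomorphic group of permutations of a countably infinite set $\Omega$, with no algebraicity. The following conditions are equivalent.
\begin{enumerate}
\item[(a)] The Shapley value is the only monotone $G$-symmetric quasi-value.
\item[(b)] The uniform random order is the only $G$-invariant random order.
\item[(c)] $G$ is not hierarchical.
\end{enumerate}
\end{theorem}

The main implication is from (c) to (a). We have to recover a hierarchy from an arbitrary non-Shapley quasi-value, and we do so in three steps. A weakly invariant random order is called \emph{sharp} if for all $a\neq b$ we have $s_a(b')=s_a(b)$ for $b'$ near $b$. In such an order, close enough substitutes of $b$ always arrive on the same side of $a$ as $b$ does. A \emph{module} of a random order is a set $M$ such that $\PP(b<x<c)=0$ for all $b,c\in M$ and $x\notin M$.

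\begin{proposition}\label{prop:sharp}
If $G$ is primitive and has a monotone $G$-symmetric quasi-value other than the Shapley value, then there is a sharp weakly $G$-invariant random order.
\end{proposition}

\begin{proposition}\label{prop:module}
Suppose that all subgroups of finite index in $G$ are primitive, and that there is a sharp weakly $G$-invariant random order. Then for some subgroup $H$ of finite index there is a weakly $H$-invariant random order with a nontrivial module.
\end{proposition}

\begin{lemma}\label{lem:intervals}
Let $H$ be a group of permutations of $\Omega$ and let $M$ be a nontrivial set. If all the sets $hM$, $h\in H$, are intervals of one linear order, then $H$ is hierarchical.
\end{lemma}

The propositions are proved in Sections~\ref{sec:sharp} and~\ref{sec:module}, and the lemma in the Appendix.

\begin{proof}[of Theorem~\ref{thm:main}]
(c)$\Rightarrow$(a). Suppose that (c) holds and (a) fails. The two propositions give $H$ and a weakly $H$-invariant random order with a nontrivial module $M$. The probability of $b<x<c$ depends only on the distribution of $P_x$, so each $hM$ is a module as well. There are only countably many triples, so some realization of the order avoids all the events $b<x<c$ of probability zero. All modules are intervals of this realization. By Lemma~\ref{lem:intervals}, $H$ is hierarchical, and hence so is $G$, a contradiction.

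(a)$\Rightarrow$(b). For a finite nonempty set $B$ put $r_B(a)=|B\cap P_a|/|B|$. By (a), each past in a $G$-invariant random order has the same distribution as in the uniform order. So there are random variables $U_a\in[0,1]$ with $\E|r_B(a)-U_a|\leq2|B|^{-1/2}$ for all $B$. This property determines them. It follows that their joint distribution is $G$-invariant, and that $a<b$ implies $U_a\leq U_b$.

If $|B|=m$, then the numbers $r_B(a)$, $a\in B$, are $0,\frac1m,\dots,\frac{m-1}m$. Hence for each Lipschitz function $h$, the average of $h(U_a)$ over $a\in B$ tends to $\int_0^1h$ in $L^1$ as $m\to\infty$. Let $R$ be finite, let $b\notin R$, and let $X$ be a bounded function of $(U_a)_{a\in R}$. Taking $B\subseteq G_{(R)}b$ and using invariance, we get $\E[Xh(U_b)]=\E[X]\int_0^1h$. So the $U_a$ are independent and uniform, and the order is the uniform one.

(b)$\Rightarrow$(c). Let a subgroup $H$ of finite index preserve a hierarchy. For a finite set $R$, the nonempty traces of the hierarchy on $R$, together with $R$ and the singletons, form a rooted tree. Order the children of each node uniformly and independently, as in~\cite{Winter}. The resulting random orders of finite sets are consistent under deletion of players, so they define an $H$-invariant random order of $\Omega$. The average of its translates over $G/H$ is $G$-invariant.

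Let $C$ be a member of the hierarchy and let $a\in C$. If $C$ were finite, then the sets $hC$, $h\in H_a$, being nested and of equal size, would all equal $C$. This contradicts the absence of algebraicity, so $C$ is infinite. For $c\notin C$ and finite $R\subseteq C$, the player $c$ is last in $R\cup\{c\}$ with probability at least $1/(2[G:H])$ in the averaged order. For large $R$ this exceeds $1/(|R|+1)$, so the order is not uniform. $\square$
\end{proof}

We now fix some notation for a weakly $G$-invariant random order. Let $L_a$ be the real Hilbert space of square integrable functions of $P_a$. Each $g\in G$ defines an isomorphism
$$L_a\to L_{ga},\qquad f=\Phi(P_a)\ \mapsto\ g\cdot f=\Phi(g^{-1}P_{ga}),$$
which preserves joint distributions and sends $s_a(b)$ to $s_{ga}(gb)$. In particular, $G_a$ acts orthogonally on $L_a$. The notation $g\cdot f$ always refers to the space $L_a$ in which $f$ is given. We put
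$$d_w(x,z)=\E\,|s_x(w)-s_z(w)|.$$
For distinct players, this is the probability that $w$ lies between $x$ and $z$. It is determined by the distribution of $P_w$, so it is a $G$-invariant function of $(w,x,z)$.

We will repeatedly use the following consequence of oligomorphy. A $G$-invariant real function on $\Omega^k$ takes finitely many values, so any sufficiently small value of it is zero.

\subsection{Reduction to sharp orders}\label{sec:sharp}
The idea is to replace each player by a large committee of substitutes, and to let the player arrive when a fraction $t$ of the committee has arrived. Similar quantile functions appear in the analysis of blown-up graphs in~\cite[Section 3]{BBJ} and in the random path values of~\cite{Haimanko}. There, players of one type can be permuted freely. Here they cannot, and we have to show that the result does not depend on the choice of the committees.

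Fix a weakly $G$-invariant random order. For $a\neq b$ let
$$Y_{ab}=\E\,[\,s_a(b)\mid s_a(c),\ c\neq b\,].$$
Part (ii) of the next lemma is a form of the conditional independence theorem in~\cite[Theorem 1.3]{Ts24}.

\begin{lemma}\label{lem:Y}
(i) $Y_{ab'}=Y_{ab}$ for $b'$ near $b$.

\noindent(ii) If $b_1,\dots,b_m$ are distinct and different from $a$, then the variables $s_a(b_i)-Y_{ab_i}$ are orthogonal, and $\E\prod_is_a(b_i)=\E\prod_iY_{ab_i}$.
\end{lemma}
\begin{proof}
(i) Approximate $Y_{ab}$ within $\varepsilon$ in $L^2$ by a function of finitely many $s_a(c)$, $c\neq b$. If $g$ fixes $a$ and these players $c$, then $\|Y_{a,gb}-Y_{ab}\|_2\leq2\varepsilon$. This norm is an invariant function of $(a,b,gb)$, so it vanishes if $\varepsilon$ is small.

(ii) Let finite sets $F_n\ni a$ increase to $\Omega\setminus\{b\}$, and choose $b_n\in G_{(F_n)}b$ with $b_n\neq b$. If $h$ is a function of finitely many $s_a(c)$, $c\neq b$, then $\E[h\,s_a(b_n)]=\E[h\,s_a(b)]$ for large $n$. Hence $s_a(b_n)\to Y_{ab}$ weakly. Since $b_n$ leaves every finite set, $Y_{ab}$ is a function of the variables $s_a(c)$ with $c$ outside any prescribed finite set. Therefore $s_a(b)-Y_{ab}$ is orthogonal to every bounded function of the variables $s_a(c)$, $c\neq b$, and $Y_{ac}$, $c\neq a$. Both claims follow. $\square$
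\end{proof}

Recall that $r_C(x)=|C\cap P_x|/|C|$. We say that $x$ \emph{accepts} a finite nonempty set $C$ \emph{for} $c$ if $x\notin C\cup\{c\}$ and $Y_{xc'}=Y_{xc}$ for all $c'\in C$. This relation is $G$-invariant, and by Lemma~\ref{lem:Y}(ii) it implies
\begin{equation}\label{eq:accept}
\E\,|r_C(x)-Y_{xc}|\leq|C|^{-1/2}.
\end{equation}
An \emph{$m$-replica} of a finite set $R$ is a family $(B_b)_{b\in R}$ of disjoint $m$-element subsets of $\Omega\setminus R$ such that, for $b\neq c$, each member of $B_b\cup\{b\}$ accepts $B_c$ for $c$. Two replicas $(B_b)$ and $(B'_b)$ of $R$ are \emph{compatible} if, for $b\neq c$, the members of $B_b$ accept $B'_c$ for $c$, and the members of $B'_b$ accept $B_c$ for $c$.

For every $m$ there is an $m$-replica compatible with any finitely many given replicas of $R$. To see this, choose the sets $B_b$ one at a time, each consisting of new players near $b$. By Lemma~\ref{lem:Y}(i), we can arrange that all players other than $b$ that are already present accept $B_b$ for $b$. Conversely, $b$ accepts each set $C$ previously chosen for some $c\neq b$. By invariance, so does every player in $G_{(C\cup\{c\})}b$. We may also require $B_b\subseteq G_{(R\setminus\{b\})}b$.

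Let $t$ be uniform in $(0,1)$ and independent of the order. Let $x_B(t)$ be the $\lceil t|B|\rceil$-th member of $B$ to arrive. For disjoint $B$ and $C$ put $Z_{B,C}(t)=r_C(x_B(t))$. This is a nondecreasing function of $t$, and
\begin{equation}\label{eq:graph}
x_C(t')<x_B(t)\iff t'\leq Z_{B,C}(t).
\end{equation}
In the rest of this subsection, $\|\cdot\|$ is the $L^1$ norm with respect to both the order and $t$.

\begin{lemma}\label{lem:Z}
For $b\neq c$ there is a random nondecreasing function $Z_{bc}(t)$ such that
\begin{equation}\label{eq:Z}
\|Z_{B_b,B_c}-Z_{bc}\|\leq2m^{-1/2}
\end{equation}
for every $m$-replica $(B_b,B_c)$ of $\{b,c\}$. Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] For $g\in G$, the families $(t,(Z_{bc}(t))_{c\neq b})$ and $(t,(Z_{gb,gc}(t))_{c\neq b})$ have the same distribution.
\item[(ii)] $Z_{bc'}=Z_{bc}$ for $c'$ near $c$.
\item[(iii)] If $Z_{bc}(t)=t$ for all $b\neq c$, then~(\ref{eq:marginal}) is the Shapley value.
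\item[(iv)] Almost surely there is a total preorder of $\Omega$ in which $c$ is below $b$, tied with $b$ or above $b$ according as $Z_{bc}(t)>t$, $Z_{bc}(t)=t$ or $Z_{bc}(t)<t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(B,C)$ and $(B',C')$ be compatible replicas of $\{b,c\}$ of sizes $m$ and $m'$, and put $\eta=m^{-1/2}+m'^{-1/2}$. By~(\ref{eq:accept}),
$$\|Z_{B,C}-Z_{B,C'}\|=\frac1m\sum_{x\in B}\E\,|r_C(x)-r_{C'}(x)|\leq\eta.$$
In the same way $\|Z_{C',B}-Z_{C',B'}\|\leq\eta$. By~(\ref{eq:graph}), the region of the unit square under the graph of $Z_{C',B}$ is the reflection of the region above the graph of $Z_{B,C'}$, and likewise for $B'$. Hence $\|Z_{B,C'}-Z_{B',C'}\|\leq\eta$, and so $\|Z_{B,C}-Z_{B',C'}\|\leq2\eta$. The last bound holds for any two replicas, because both are compatible with a third one of arbitrarily large size. Completeness of $L^1$ gives $Z_{bc}$ and~(\ref{eq:Z}).

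(i) Take an $m$-replica of a finite set $R\ni b$. Choose $x\in B_b$ and $\theta\in(0,1)$ uniformly, independently of each other and of the order. With $c$ ranging over $R\setminus\{b\}$, we have the equality of distributions
\begin{equation}\label{eq:law}
\big(t,\ (Z_{B_b,B_c}(t))_c\big)\ \overset{d}{=}\ \big(r_{B_b}(x)+\theta/m,\ (r_{B_c}(x))_c\big).
\end{equation}
The right-hand side involves only one past at a time. Its distribution therefore does not change when the replica is moved by $g$. Now let $m\to\infty$.

(ii) If $g$ fixes $B_b\cup B_c\cup\{b\}$ pointwise, then $(B_b,B_c)$ is also a replica of $\{b,gc\}$. Thus $\|Z_{b,gc}-Z_{bc}\|\leq4m^{-1/2}$. By (i), this norm is an invariant function of $(b,c,gc)$, so it vanishes if $m$ is large.

(iii) Take $B_b\subseteq G_{(R\setminus\{b\})}b$ in~(\ref{eq:law}). Then $(Y_{xc})_c$ has the distribution of $(Y_{bc})_c$ for each $x\in B_b$. By~(\ref{eq:accept}) and~(\ref{eq:Z}), so does $(Z_{bc}(t))_c$. Lemma~\ref{lem:Y}(ii) now gives $\varphi_b(u_R)=\E\,t^{|R|-1}=1/|R|$.

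(iv) Take $4^n$-replicas of finite sets increasing to $\Omega$, and write $x^n_b(t)$ and $Z^n_{bc}(t)$ for the corresponding quantities. By~(\ref{eq:Z}), for almost every order the monotone functions $Z^n_{bc}$ converge to $Z_{bc}$ in $L^1(0,1)$, and hence at every continuity point of $Z_{bc}$. Fix such an order and a point $t$ at which all $Z_{bc}$ are continuous. Below, $\delta>0$ is small and $t\pm\delta$ are such points as well. We use~(\ref{eq:graph}) throughout.

If $Z_{bc}(t)>t$, then $Z_{bc}(t-\delta)>t$ for some $\delta$. So $x^n_c(t)<x^n_b(t-\delta)$ for large $n$, and $Z_{cb}(t)\leq t-\delta$. If $Z_{cb}(t)<t$, then $Z_{cb}(t+\delta)<t$ for some $\delta$. So $x^n_c(t+\delta)<x^n_b(t)$ for large $n$, and $Z_{bc}(t)\geq t+\delta$. Thus $Z_{bc}(t)-t$ and $Z_{cb}(t)-t$ have opposite signs or both vanish.

For transitivity, let $a,b,c$ be distinct with $Z_{bc}(t)\geq t$ and $Z_{ab}(t)\geq t$. Then $Z_{ba}(t)\leq t$. For each $\delta$ and large $n$ we get $x^n_c(t-\delta)<x^n_b(t)<x^n_a(t+\delta)$. Hence $Z_{ac}(t+\delta)\geq t-\delta$, and $Z_{ac}(t)\geq t$ by continuity. $\square$
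\end{proof}

\begin{proof}[of Proposition~\ref{prop:sharp}]
Represent the quasi-value as in Lemma~\ref{lem:weber}, and consider the random preorder of Lemma~\ref{lem:Z}(iv). Let $T_{bc}$ be the event that the distinct players $b$ and $c$ are tied. Its probability is an invariant function of $(b,c)$. Let $\tau$ be the largest value of this function.

Suppose that $\PP(T_{bc})=\tau$, and let $a\notin\{b,c\}$. By Lemma~\ref{lem:Z}(ii) there is a player $c'\notin\{a,b,c\}$ with $T_{bc'}=T_{bc}$ and $T_{ac'}=T_{ac}$. Being tied is transitive, so $T_{bc}\cup T_{ac}\subseteq T_{cc'}$. The maximality of $\tau$ gives $T_{ac}\subseteq T_{bc}$ up to a null set. If also $\PP(T_{ac})=\tau$, then $T_{ac}=T_{bc}\subseteq T_{ab}$, and all three events coincide. Hence the relation ``$b=c$ or $\PP(T_{bc})=\tau$'' is an invariant equivalence relation different from equality. By primitivity it is total. So all the events $T_{bc}$ coincide with a single event $T$.

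By Lemma~\ref{lem:Z}(iii), $\PP(T)<1$. Conditionally on the complement of $T$, the preorder is a linear order in which the past of $b$ is $\{c:\,Z_{bc}(t)>t\}$. Both this set and $T$ are determined by $(t,(Z_{bc}(t))_c)$. So the new order is weakly invariant by Lemma~\ref{lem:Z}(i), and it is sharp by Lemma~\ref{lem:Z}(ii). $\square$
\end{proof}

Lemma~\ref{lem:Z} also shows that every departure from the Shapley value is visible on three players. The computation is the one behind Lehmann's two-sample test~\cite{Lehmann}.

\begin{corollary}\label{cor:three}
Let $G$ be oligomorphic with no algebraicity. A monotone $G$-symmetric quasi-value that gives equal shares in all three-player coalitions is the Shapley value. In particular, the conditions of Theorem~\ref{thm:main} hold if the stabilizer of each three-element set is transitive on that set.
\end{corollary}
\begin{proof}
Let $(B,C)$ be an $m$-replica of $\{b,c\}$. Up to $O(1/m)$, both $\E\,Z_{B,C}(t)^2$ and $\E\,tZ_{B,C}(t)$ are averages of probabilities that a given one of three players comes last. Hence $\E\,(Z_{bc}(t)-t)^2=\frac13-\frac23+\frac13=0$, and Lemma~\ref{lem:Z}(iii) applies. $\square$
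\end{proof}

\subsection{Modules of sharp orders}\label{sec:module}
We assume the hypotheses of Proposition~\ref{prop:module}, and fix a sharp order and a player $z$. By sharpness, for every finite $A\not\ni z$ we have
\begin{equation}\label{eq:sharp}
d_a(z',z)=0\quad\text{for all $a\in A$ and for $z'$ near $z$.}
\end{equation}
We will find a family of observers whose positions relative to $z$ have the largest possible number of levels of randomness. The players that these observers cannot distinguish from $z$ will form a module. Weak limits of vectors with finitely many inner products are a familiar tool in the representation theory of oligomorphic groups~\cite{Ts12,BIT}, but we need no results from that theory.

Let $K_x$ be the set of elements of $L_x$ that have a finite $G_x$-orbit. An \emph{embedding} is a map $\iota:\Omega\to\Omega$ that agrees on each finite set with some element of $G_z$. The following two lemmas are proved in the Appendix.

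\begin{lemma}\label{lem:K}
(i) For $f\in K_z$ there is a subgroup $H$ of finite index in $G$ such that $g\cdot f=f$ for all $g\in H$. The sets $K_x$, $x\in\Omega$, are all equal to one set $K$ of random variables, and the closure of $K$ is $L^2(\K)$ for a $\sigma$-algebra $\K$.

\noindent(ii) If $f$ is a function of finitely many $s_z(w)$, then $\E[f\mid\K]\in K$.

\noindent(iii) For $f_1,\dots,f_r\in L_z$ there are $g_n\in G_z$ such that $g_n\cdot(f_i-\E[f_i\mid\K])\to0$ weakly for each $i$.
\end{lemma}

\begin{lemma}\label{lem:embed}
Let $Q$ be a $G_z$-invariant binary relation on $\Omega$. Suppose that for every finite $A\not\ni z$ there is an $x$ with $Q(x,a)$ for all $a\in A$. Then there are a player $x$ and an embedding $\iota$ with $Q(x,\iota a)$ for all $a\neq z$.
\end{lemma}

\begin{proof}[of Proposition~\ref{prop:module}]
\emph{Step 1: normalization.}
Let $\D$ consist of the constants $0$ and $1$ and all the variables $\E[s_x(w)s_x(w')\mid\K]$, where $x,w,w'\in\Omega$. For $x=z$ there are finitely many of these, by oligomorphy and Lemma~\ref{lem:K}(ii). By Lemma~\ref{lem:K}(i), they are all fixed by a subgroup $H$ of finite index. This subgroup is transitive, and the isomorphisms $L_z\to L_{gz}$ commute with $\E[\,\cdot\mid\K]$. So other players $x$ contribute nothing new, and $\D$ is finite.

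The events $\{f=f'\}$, $f,f'\in\D$, generate a finite partition. Choose a cell of positive probability. Its indicator lies in $K$ and is fixed by $H$. Hence the order conditioned on this cell is weakly $H$-invariant, and it is still sharp. The new $\K$ and $\D$ are the restrictions of the old ones to the cell, because $H_z$ has finite index in $G_z$. We replace $G$ by $H$ and the order by the conditioned one. We may then assume that
\begin{equation}\label{eq:D}
\PP(f=f')\in\{0,1\}\quad\text{for all }f,f'\in\D.
\end{equation}

\emph{Step 2: arrays.}
Fix a nonprincipal ultrafilter on $\N$. The symbol $\lim$ denotes the weak limit along this ultrafilter. A statement holds for \emph{almost all} $I=(i_1,\dots,i_k)\in\N^k$ if it holds for ultrafilter-many $i_1$, for ultrafilter-many $i_2$, and so on.

An \emph{array of depth $k\geq0$} is a family of players $w=(w_I)_{I\in\N^k}$. For a player $x$ define $[0,1]$-valued elements of $L_x$ by
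$$p^x_I=s_x(w_I)\ \text{ for }|I|=k,\qquad p^x_I=\lim_ip^x_{Ii}\ \text{ for }|I|<k,$$
$$e^x_j=\lim_{i_1}\cdots\lim_{i_j}\,(p^x_{i_1\dots i_j})^2\quad\text{for }0\leq j\leq k.$$
Write $p^x=p^x_\emptyset$. Since $\lim_i(p^x_{Ii})^2-(p^x_I)^2=\lim_i(p^x_{Ii}-p^x_I)^2\geq0$, we have
$$(p^x)^2=e^x_0\leq e^x_1\leq\dots\leq e^x_k=p^x.$$
The array is \emph{strict at $x$} if $\E e^x_0<\dots<\E e^x_k$. It is \emph{full at $x$} if $e^x_0<\dots<e^x_k$ almost surely.

Let $q$ and $q'$ be iterated weak limits of variables $s_x(w)$. Then $\E[qq'\mid\K]\in\D$, as we see by passing to the limit in one factor at a time. In particular, $\E[e^x_j\mid\K]\in\D$. So the depths of strict arrays are bounded. From now on, $k$ denotes the largest depth of an array strict at $x$. By transitivity it does not depend on $x$. We claim that
\begin{equation}\label{eq:top}
\text{if an array of depth $k$ is strict at $x$, then }p^x\in K.
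\end{equation}
Otherwise there are $g_i\in G_x$ such that the vectors $g_i\cdot p^x$ are distinct. Their inner products take finitely many values, so their distances are bounded away from zero. They cannot converge in norm along the ultrafilter, and therefore $\|\lim_ig_i\cdot p^x\|_2<\|p^x\|_2$. Consider the array $w'_{iI}=g_iw_I$ of depth $k+1$. Its sequence of expectations is $\|\lim_ig_i\cdot p^x\|_2^2,\ \E e^x_0,\dots,\E e^x_k$. It is thus strict at $x$, which contradicts the choice of $k$.

If $k=0$, then~(\ref{eq:top}) shows that each $s_x(w)$ lies in $K$, and hence in $\D$. By~(\ref{eq:D}) it is constant. The order is then deterministic, and any nontrivial interval is a module. So we assume $k\geq1$.

\smallskip
\emph{Step 3: there is an array of depth $k$ that is full at $z$.}
Take an array $w$ of depth $k$ that is strict at $z$, and omit the superscript $z$. Put $\bar e_j=\E[e_j\mid\K]$. These are members of $\D$ with distinct expectations, so $\bar e_0<\dots<\bar e_k$ almost surely by~(\ref{eq:D}). By~(\ref{eq:top}), $p\in K$ and $\bar e_0=p^2$.

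Lemma~\ref{lem:K}(iii) gives $g_n\in G_z$ with $g_n\cdot(e_j-\bar e_j)\to0$ weakly for all $j$. The orbits of $p$ and of the $\bar e_j$ are finite. After passing to a subsequence and multiplying on the left by a fixed element, we may assume that each $g_n$ fixes $p$ and all the $\bar e_j$. Then $g_n\cdot e_j\to\bar e_j$.

For $j\geq1$ put $e_{j,i}=\lim_{i_2}\cdots\lim_{i_j}(p_{ii_2\dots i_j})^2$, so that $e_j=\lim_ie_{j,i}$. Recall that $p=\lim_ip_i$. The weak topology on the unit ball of $L_z$ is metrizable. We can therefore choose indices $i(n)$ such that
$$g_n\cdot p_{i(n)}\to p\qquad\text{and}\qquad g_n\cdot e_{j,i(n)}\to\bar e_j\quad(1\leq j\leq k)$$
weakly. For the array $w'_{nJ}=g_nw_{i(n)J}$, $J\in\N^{k-1}$, the variables $e_0,\dots,e_k$ are replaced by $\bar e_0,\dots,\bar e_k$. So this array is full at $z$.

\smallskip
\emph{Step 4: a full array defines a module.}
Let $w$ be of depth $k$ and full at $z$. Put
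$$M(w)=\{x:\ d_{w_I}(x,z)=0\text{ for almost all }I\}.$$
Clearly $z\in M(w)$. The differences $s_x(w_I)-s_z(w_I)$ are all nonnegative on the event $z<x$, and all nonpositive on its complement. Hence the iterated limit of $d_{w_I}(x,z)$ equals $\E|p^x-p^z|$. As $d$ takes finitely many values,
\begin{equation}\label{eq:M}
x\in M(w)\iff p^x=p^z.
\end{equation}

Let $b,c\in M(w)$, and suppose that the event $S=\{b<x<c\}$ has positive probability. For almost all $I$ we have $s_b(w_I)=s_z(w_I)=s_c(w_I)$, and therefore $s_x(w_I)=s_z(w_I)$ on $S$. Multiplication by the indicator of $S$ is weakly continuous. It follows that $p^x=p^z$ and $e^x_j=e^z_j$ on $S$. Since the array is full at $z$, it is strict at $x$. By~(\ref{eq:top}), both $p^x$ and $p^z$ are $\K$-measurable. Now
$$\PP(S\mid\K)=\E[s_x(b)\mid\K]-\E[s_x(b)s_x(c)\mid\K]$$
is a nonzero difference of two members of $\D$, so it is almost surely positive by~(\ref{eq:D}). The event $\{p^x\neq p^z\}$ belongs to $\K$ and is disjoint from $S$, so it is null. By~(\ref{eq:M}), $x\in M(w)$. Thus $M(w)$ is a module.

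\smallskip
\emph{Step 5: the module can be made nontrivial.}
An embedding $\iota$ preserves $d$, and the family $(s_z(\iota a))_a$ has the same distribution as $(s_z(a))_a$. Hence $\iota$ maps arrays full at $z$ to arrays full at $z$. For such an array $(p^z)^2<p^z$, so $0<p^z<1$ almost surely. In particular, for each player $a$ we have $w_I\neq a$ for almost all $I$.

By~(\ref{eq:sharp}), Lemma~\ref{lem:embed} applies to the relation ``$x\neq z$ and $d_a(x,z)=0$''. Applying the resulting embedding to the array of Step~3, we obtain a full array $w$ and a player $z'\neq z$ in $M(w)$. If $M(w)\neq\Omega$, we are done.

Suppose that $M(w)=\Omega$, and let $a\neq z$. For almost all $I$, the player $w_I$ is almost surely not between $a$ and $z$. The probability that $s_z(w_I)=s_z(a)$ has the iterated limit
$$\E\,[\,p^zs_z(a)+(1-p^z)(1-s_z(a))\,]>0.$$
So for almost all $I$, the players $w_I$ and $a$ are on the same side of $z$ with positive probability, and then $a$ is between $w_I$ and $z$. Thus $d_a(w_I,z)>0$ for almost all $I$. This holds simultaneously for any finitely many $a$, so Lemma~\ref{lem:embed} applies to the relation $d_a(x,z)>0$. It gives $x$ and $\iota$ with $d_{\iota a}(x,z)>0$ for all $a\neq z$. The module $M(\iota w)$ contains $z$ and $\iota z'\neq z$, and it does not contain $x$. $\square$
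\end{proof}

\section{Consequences}
\subsection{Examples}
For a hierarchy and distinct players, write $ab|c$ if some member of the hierarchy contains $a$ and $b$ but not $c$. This relation holds for some triple, and at most one of $ab|c$, $ac|b$, $bc|a$ holds for any triple.

\bigskip\noindent
{\bf Example 1.} (Friendships)
Let $G$ be the automorphism group of the countable random graph. Shares in $R$ proportional to one plus the number of friends within $R$ define a $G$-symmetric quasi-value different from the Shapley value. However, $G$ satisfies condition (b) by~\cite{AKL}. By Theorem~\ref{thm:main}, neither this nor any other $G$-symmetric quasi-value that depends on the friendships is monotone. The same holds for the generic $K_n$-free graphs, the generic tournament and the generic partial order, which satisfy (b) by~\cite{AKL,JT}.

\bigskip\noindent
{\bf Example 2.} (Trees)
Let the players be the leaves of the generic rooted binary tree~\cite{Cameron}. The group is $2$-transitive, so it is primitive and preserves no linear order. The branches form a hierarchy, and uniqueness fails. If we forget the root and keep only the unrooted tree, the group becomes $3$-transitive. By Corollary~\ref{cor:three}, the Shapley value is then the only monotone symmetric quasi-value. Neither group has weak elimination of imaginaries, as the stabilizer of an inner node shows.

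\bigskip\noindent
{\bf Example 3.} (Subgroups of finite index are needed)
Let $G$ consist of all increasing and all decreasing bijections of $\mathbb{Q}$. The usual order and its reverse, each with probability $\frac12$, form a non-uniform invariant random order. The group $G$ itself preserves no hierarchy. Indeed, invariance would force $ab|c$ to hold exactly when $c$ is between $a$ and $b$. For $a<c<b<d$, the relations $ab|c$ and $ad|b$ would then imply $bd|c$, a contradiction.

\bigskip\noindent
{\bf Example 4.} (Algebraicity)
Let $\Omega$ be the set of nonzero vectors in a vector space of countably infinite dimension over $\mathbb{F}_2$, and let $G=\bigcup_nSL(n,2)$. This group is oligomorphic, but it has algebraicity. It is infinite and simple, so it has no proper subgroup of finite index. The stabilizer of each three-element set is transitive on that set. Hence $G$ is not hierarchical.

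Take independent uniformly distributed linear functionals $\ell_1,\ell_2,\dots$, and order the players by decreasing values of $U_x=\sum_n2^{-n}\ell_n(x)$. This random order is $G$-invariant. For linearly independent $a,b,c$, the share of $c$ in $\{a,b,a+b,c\}$ is $\sigma=\E\min(U_a,U_b,U_{a+b})$. Conditioning on $\ell_1$ gives $\sigma=\frac14\cdot\frac\sigma2+\frac34\cdot\frac14$, so $\sigma=\frac3{14}\neq\frac14$. Thus Theorem~\ref{thm:main} fails if algebraicity is allowed.

\subsection{Values on finite societies}
The theorem can be restated without infinite sets of players. Let $\mathcal{C}$ be a class of finite structures, called \emph{societies}, in a finite relational language. Suppose that $\mathcal{C}$ has arbitrarily large members and is closed under isomorphisms and substructures. Suppose also that it has \emph{strong amalgamation}: any two societies that agree on their common players, if there are any, are substructures of a society on the union of their player sets. By Fra\"\i ss\'e's theorem, the societies are the finite substructures of a countable homogeneous structure $\Omega$. Its automorphism group $G$ is oligomorphic and has no algebraicity~\cite{Cameron}.

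A \emph{rule} assigns to each society a monotone quasi-value on its set of players. We require that this assignment commutes with isomorphisms, and that removing a null player does not change the payoffs of the others.

\begin{corollary}
For a class $\mathcal{C}$ as above, the Shapley value is the only rule if and only if $G$ is not hierarchical. In that case, for all $k$ and $\varepsilon>0$ there is an $n$ with the following property: in any rule defined just on the societies with at most $n$ players, the shares in coalitions of at most $k$ players are within $\varepsilon$ of the Shapley shares.
\end{corollary}
\begin{proof}
Given a rule, evaluate a game on $\Omega$ in the society induced on any finite carrier. The result does not depend on the carrier, and it defines a monotone $G$-symmetric quasi-value. Conversely, every such quasi-value restricts to a rule, because isomorphisms between finite substructures of $\Omega$ extend to elements of $G$. So the first statement follows from Theorem~\ref{thm:main}.

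If the second statement failed for some $k$ and $\varepsilon$, we would have a counterexample for each $n$. All shares lie in $[0,1]$, and there are finitely many societies of each size up to isomorphism. A subsequence of the counterexamples would then converge to a rule different from the Shapley value. $\square$
\end{proof}

\section{Appendix}
It remains to prove Lemmas~\ref{lem:intervals}, \ref{lem:K} and~\ref{lem:embed}. The first proof is the overlap argument that goes back, for finite families, to Fulkerson and Gross~\cite{FG}.

\begin{proof}[of Lemma~\ref{lem:intervals}]
Let $\mathcal{F}=\{hM:\,h\in H\}$. Two sets \emph{overlap} if they are neither disjoint nor nested. Consider the connected components of the overlap graph on $\mathcal{F}$.

Suppose that $A$ and $B$ lie in different components and intersect. Then they are nested, say $B\subseteq A$. A member that overlaps $B$ meets $A$, does not overlap $A$ and does not contain $A$, so it is contained in $A$. By induction, the union of the component of $B$ is contained in $A$. Hence the unions of the components are pairwise nested or disjoint. The nontrivial ones among them form an $H$-invariant hierarchy, unless there is just one component and its union is $\Omega$. Assume the latter.

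Call two players equivalent if they belong to the same members of $\mathcal{F}$. This relation is not total. If it is not equality, then its nontrivial classes form an $H$-invariant hierarchy. So assume that $\mathcal{F}$ separates the players. We claim that only two linear orders make all members of $\mathcal{F}$ intervals.

In such an order, if $A$ overlaps $B$, then $A\setminus B$ lies on one side of $B$, and $B\setminus A$ lies on the opposite side of $A$. If $A$ and $C$ both overlap $B$, then they protrude on the same side of $B$ exactly when $A\cap B$ and $C\cap B$ are nested. By connectedness, the choice of sides for one overlapping pair determines the sides for all pairs. Now let $a\neq b$, and say that a member $A_0$ contains $a$ but not $b$. Take a path $A_0,\dots,A_r$ in the overlap graph in which only $A_r$ contains $b$. The set $A_0\cup\dots\cup A_{r-1}$ is an interval that contains $a$ and misses $b$. So the order of $a$ and $b$ is determined by the side on which $A_r$ protrudes from $A_{r-1}$. This proves the claim.

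The group $H$ permutes the two orders, so a subgroup of index at most two preserves one of them. The nontrivial initial segments of that order form a hierarchy. $\square$
\end{proof}

\begin{proof}[of Lemma~\ref{lem:K}]
(i) Let $O\subseteq L_z$ be the finite $G_z$-orbit of $f$, and let $H_0$ be the kernel of the action of $G_z$ on $O$. For $g\in G$ put
$$\rho(g)=\sup_{h\in G}\ \sum_{f'\in O}\|(hg)\cdot f'-h\cdot f'\|_2.$$
Then $\rho(gg')\leq\rho(g)+\rho(g')$ and $\rho(g^{-1})=\rho(g)$. Moreover, $\rho$ vanishes on $H_0$ and is invariant under conjugation by $G_z$. So $H=\rho^{-1}(0)$ is a subgroup that contains $H_0$ and is normalized by $G_z$. The function $\rho$ is constant on the double cosets of $H_0$. There are finitely many of these, because $G$ has finitely many orbits on pairs and $H_0$ has finite index in $G_z$. Hence $\rho$ takes finitely many values.

Approximate each member of $O$ within $\varepsilon$ by a function of the variables $s_z(a)$, $a\in A$, where $A\not\ni z$ is finite. By~(\ref{eq:sharp}) there is a finite $F\supseteq A$ with $z\notin F$ such that $d_a(gz,z)=0$ for all $a\in A$ and $g\in G_{(F)}$. For these $a$ and $g$ and for every $h\in G$, the invariance of $d$ gives
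$$(hg)\cdot s_z(a)=s_{hgz}(ha)=s_{hz}(ha)=h\cdot s_z(a).$$
Therefore $\rho(g)\leq2\varepsilon|O|$. For small $\varepsilon$ we conclude that $G_{(F)}\subseteq H$. As $G_{(F)}$ moves $z$, the subgroup $G_zH$ is larger than $G_z$. By primitivity it equals $G$. So $H$ is transitive, and $[G:H]\leq[G_z:H_0]<\infty$. Clearly $g\cdot f=f$ for $g\in H$.

Given $x$, choose $g\in H$ with $gz=x$. Then $f=g\cdot f\in K_x$. Thus $K_z\subseteq K_x$, and equality follows because $z$ was arbitrary. A bounded Borel function of finitely many members of $K$ is again in $K$. Hence $K$ is dense in $L^2(\K)$, where $\K$ is the $\sigma$-algebra generated by $K$.

(ii) Let $\pi$ be the orthogonal projection onto a closed $G_z$-invariant subspace of $L_z$, and let $f$ be a function of finitely many $s_z(w)$. Then $\pi f$ is fixed by $G_{(F)}$ for some finite $F\ni z$, and this subgroup has finitely many double cosets in $G_z$. So the distances within the orbit of $\pi f$ take finitely many values, and the orbit is finite as soon as it is precompact. Every element of the closure of $K$ has a precompact orbit, which proves (ii).

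(iii) The argument for (ii) also applies when $\pi$ has finite rank. The functions $f$ considered there form a dense subspace, so every finite-dimensional invariant subspace of $L_z$ is contained in $K$. Let $V$ be the orthogonal complement of $L^2(\K)$ in $L_z$.

We finish with the standard argument for weak mixing. If (iii) fails, then by separability there are $\xi_1,\dots,\xi_l\in V$ and $\varepsilon>0$ such that $\sum_{i,j}\langle g\cdot\xi_i,\xi_j\rangle^2\geq\varepsilon$ for all $g\in G_z$. Regard $X=\sum_i\xi_i\otimes\xi_i$ as a self-adjoint Hilbert--Schmidt operator on $V$. Every element of the closed convex hull of its $G_z$-orbit has inner product at least $\varepsilon$ with $X$. The element of least norm in this hull is therefore a nonzero compact self-adjoint operator commuting with $G_z$. One of its eigenspaces is a nonzero finite-dimensional invariant subspace of $V$, a contradiction. $\square$
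\end{proof}

\begin{proof}[of Lemma~\ref{lem:embed}]
Enumerate $\Omega\setminus\{z\}$ as $a_1,a_2,\dots$. Consider the tuples $(x,b_1,\dots,b_n)$ such that $(b_1,\dots,b_n)$ lies in the $G_z$-orbit of $(a_1,\dots,a_n)$ and $Q(x,b_i)$ holds for all $i$. For each $n$ they form a nonempty finite union of $G_z$-orbits, and truncation maps these orbits to orbits of the same kind. By K\"onig's lemma, there is an infinite sequence of such orbits, each the truncation of the next. We can choose their representatives so that each extends the previous one. This gives $x,b_1,b_2,\dots$, and we put $\iota z=z$ and $\iota a_i=b_i$. $\square$
\end{proof}

\end{document}
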